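# IDENTIFICATION OF ACTIVE CONSTRAINTS IN SMOOTHED QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear programs with $n$ variables and $m$ inequality constraints are studied under small independent random perturbations, for example Gaussian or uniform, of the linear term of the objective and of the right-hand sides. It is assumed that the functions have Lipschitz Hessians, that the feasible set is bounded, and that a strictly feasible point is known. Neither convexity nor a constraint qualification is assumed. A randomized algorithm is shown to find, with high probability, the exact active set of a nondegenerate local minimizer, together with a point from which Newton's method converges quadratically to that minimizer. In the real number model its cost is $N^{O(\log^2(m+1))}$, where $N$ is polynomial in the dimensions, the smoothness bound, and the reciprocals of the noise level and the failure probability. For quadratic programs the minimizer is obtained exactly.

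**Key words.** active constraints, nondegeneracy, strict complementarity, smoothed analysis, nonconvex programming

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C26, 90C30

## 1. Introduction

Given smooth functions $f,g_1,\dots,g_m$ on $R^n$ and data $\theta=(c,b)\in R^n\times R^m$, consider the problem

$$\min\{f(x)+(c,x):\ g_i(x)\le b_i,\ i=1,\dots,m\}. \tag{1.1}$$

Once the constraints that are active at a local minimizer are known, what remains is a system of equations. We ask how much work is needed to find these constraints when none of the functions is convex.

The classical answer is that finitely many iterations suffice. Building on Dunn [1987] and Calamai and Moré [1987], Burke and Moré [1988] proved that a sequence in a polyhedron, converging to a nondegenerate stationary point, attains the active set of its limit exactly when the projected gradients tend to zero. Burke [1990], Wright [1993], and Hare and Lewis [2004] extended this theory to nonconvex and nonsmooth problems. These results assume that the limit is nondegenerate, and they do not bound the number of iterations. Later bounds for convex problems, such as those of Nutini, Schmidt, and Hare [2019] and Díaz et al. [2026], depend on constants attached to the unknown solution.

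The usual defense of nondegeneracy is that, for sufficiently smooth functions, it holds for almost every $\theta$ (Spingarn and Rockafellar [1979]; see also Drusvyatskiy, Ioffe, and Lewis [2016]). This gives no useful bound. A nonconvex problem can have exponentially many stationary points, some exponentially close to degeneracy, and an algorithm may be led to one of those.

The worst case is in fact intractable. Finding a local minimizer of a quadratic over a polytope is NP-hard (Ahmadi and Zhang [2022]), and finding a Kuhn–Tucker point of a quadratic over a box is CLS-complete (Fearnley et al. [2024]). Approximate Kuhn–Tucker or Fritz John points can be found in time polynomial in the reciprocal of the tolerance (Ye [1998], Hinder and Ye [2024]), but they need not be near a solution or reveal its active set.

We show that a random choice of $\theta$ makes identification possible in quasi-polynomial time. Our assumptions involve constants $L\ge1$ and $0<\sigma\le1$.

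**(A1)** $g_i(0)\le-1$ for all $i$, and $\max_i g_i(x)>1$ whenever $\|x\|\ge1$.

**(A2)** On the ball $\|x\|\le3$, the values, gradients, and Hessians of $f$ and the $g_i$ are bounded in norm by $L$, and the Hessians are Lipschitz with constant $L$.

**(A3)** The data $\theta^*$ have independent components, each with a unimodal density bounded by $1/\sigma$.

Up to translation and scaling, (A1) says that a strictly feasible point is known and that a slight enlargement of the feasible set is bounded. Under these assumptions, for any $0<\delta<1$, our algorithm uses at most

$$\mathcal N=\left(\frac{(n+m)L}{\sigma\delta}\right)^{C\log^2(m+1)} \tag{1.2}$$

operations, where $C$ is an absolute constant. With probability at least $1-\delta-\Pr\{\|\theta^*\|_\infty>1/2\}$, it returns the active set of a local minimizer. At this minimizer, linear independence, strict complementarity, and the second order sufficient condition all hold with margin $1/\mathcal N$.

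An operation is an arithmetic operation or comparison, a square root, a logarithm, a Gaussian or uniform sample, or an evaluation of a perturbed function and its first two derivatives. The constant $C$ is very large, and the algorithm is not proposed for practical use. We do not treat equality constraints, and the bound is polynomial only when $m$ is fixed.

This is a smoothed bound in the sense of Spielman and Teng [2004]. The closest results known to us concern the termination phase of linear programming (Spielman and Teng [2003]), discrete optimization (Beier and Vöcking [2006]), and combinatorial local search (Etscheid and Röglin [2017], Angel et al. [2017], Giannakopoulos, Grosz, and Melissourgos [2024]). Cortild and Cartis [2026] study the smoothed complexity of continuous optimization methods under perturbations of the objective. We know of no published bound like (1.2) for general nonconvex programs, even with linear constraints.

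The main difficulty is that slacks and multipliers can vary on unrelated scales when there is no constraint qualification. In §2 we attach to each point of a barrier path its own scale for every constraint, and we prove that these scales cannot grow much. The lemma is a nonconvex form of the near monotonicity of the central path (Vavasis and Ye [1996]).

The algorithm appears in §3. It reads each part of the data only as accurately as the current scales require, so that the unread part remains random. Reading data gradually goes back to the adaptive rounding of Beier and Vöcking [2006]. The algorithm also hides the given problem at a random position in a stationary chain of nearby problems, and a descent argument shows that few positions cause trouble. Averaging along a path of random problems is familiar from Beltrán and Pardo [2009].

In §4 we prove that a bound on the number of nearly degenerate constraints is halved every fixed number of barrier reductions. The tool is a quantitative Sard estimate, in the spirit of Yomdin [1983], whose loss is exponential only in that number and not in the dimension. The identification theorem follows in §5.

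## 2. Frames

Norms are Euclidean unless marked otherwise. The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$, and

$$H(x,\lambda)=\nabla^2f(x)+\sum_i\lambda_i\nabla^2g_i(x).$$

We write $e$ for the data vector with $c=0$ and all $b_i=1$, and $s_\pm=\max\{\pm s,0\}$. Let

$$\bar h=\lceil\log_2(m+1)\rceil,\qquad J=5\cdot10^5\,\bar h,\qquad N=\lceil C_0(n+m)^2L^2/(\sigma\delta)^2\rceil,$$

$$K=N^{8J},\qquad M=K^{40},\qquad T=N^6M.$$

Here $C_0$ is a large absolute constant. In particular, $mJ^2\log N$ is a small fraction of $N$. For each *level* $j=0,\dots,J$, set

$$\mu_j=N^{-4}M^{-j},\quad r_j=N^{-1-3j}M^{-j/2},\quad R_j=N^{3j}M^{-j/2},\quad U_j=N^{7j+1},\quad w_j=\mu_j/U_j .$$

These are a barrier parameter, an uncertainty in $c$, a trust region radius, a multiplier bound, and a relaxation of the constraints. When $j$ is fixed we omit it and use a prime for level $j+1$. Direct substitution gives

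$$rR=N^3\mu,\qquad R^2\le K\mu/N,\qquad r^2\ge\mu/K,\qquad U\le K,$$

$$r'R=\mu/\sqrt M,\qquad r'^2R/r=\mu'/N^3,\qquad Tw'=w/N. \tag{2.1}$$

A vector $X$ is *$\Sigma$-typical* if $|(X,d)|\le N(d,\Sigma d)^{1/2}$ for all $d$. A centered Gaussian vector in $R^{n+m}$ with covariance at most $\Sigma$ is $\Sigma$-typical except with probability $e^{-N}$.

**DEFINITION 2.1.** Let $z\in R^n$, let $\bar\theta=(\bar c,\bar b)$, and let $\Sigma=\operatorname{diag}(\Sigma^c,\Sigma^b)$ be positive definite. Put

$$S=\bar b-g(z),\qquad \Lambda_i=\mu/S_i,\qquad Q=\sum_i\Lambda_i^2\,\nabla g_i(z)\nabla g_i(z)^T .$$

The triple $\mathcal F=(z,\bar\theta,\Sigma)$ is a *frame* of level $j$ if $S_i\ge2w$ for all $i$, $\|z\|+2R\le2$, $\|\bar\theta\|_\infty\le4(j+1)$, and

$$\tfrac12r^2I\preceq\Sigma^c\preceq2r^2I+M^{-3}Q,\qquad \Sigma^b\preceq M^{-3}\operatorname{diag}(S)^2, \tag{2.2}$$

$$\|\nabla f(z)+\bar c+\nabla g(z)\Lambda\|\le K\sqrt\mu . \tag{2.3}$$

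When $j=J$, the right side of (2.3) is replaced by $\sqrt{\mu_{J-1}}$, and we also require

$$H(z,\Lambda)+Q/\mu\succeq I/K. \tag{2.4}$$

Thus $z$ is nearly stationary for a barrier function, and $\bar\theta$ and $\Sigma$ describe what is known about the data. In any frame $S_i\le N$ and $\Lambda_i\le U/2$. Define

$$\pi(d)=\sum_i\Lambda_i|(\nabla g_i(z),d)|\ \ge\ (d,Qd)^{1/2}.$$

We say that $\theta$ is *near* $\mathcal F$ if $\theta-\bar\theta$ is the sum of two $\Sigma$-typical vectors and a vector $\alpha e$ with $0\le\alpha\le w/2$. By (2.2), such data satisfy

$$|b_i-\bar b_i|\le S_i/2,\qquad |(c-\bar c,d)|\le3Nr\|d\|+\pi(d)/4. \tag{2.5}$$

**LEMMA 2.2.** *Let $\theta$ be near a frame of level $j<J$. Let $x=z+d$ with $\|d\|\le2R$, let $s=b-g(x)$, and let $\lambda\in[0,K]^m$. Assume that $\lambda_is_i\le\mu$ when $s_i\ge0$, that $\lambda_i\ge2\Lambda_i$ when $s_i<0$, and that*

$$(\nabla f(x)+c+\nabla g(x)\lambda,\ d)\le K^2\mu .$$

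*Then*

$$(\lambda,S)+\sum_i\Lambda_i|s_i|+\pi(d)\le K^4\mu. \tag{2.6}$$

*Proof.* Put $u=g(x)-g(z)=S+(b-\bar b)-s$. Both $(\nabla g_i(x),d)$ and $(\nabla g_i(z),d)$ differ from $u_i$ by at most $L\|d\|^2$, and $L(1+2mK)\|d\|^2\le K^2\mu$. Take the inner product of the vector in (2.3) with $d$, subtract it from the last hypothesis, and use (2.5). We obtain

$$(\lambda-\Lambda,u)\le4K^2\mu+\pi(d)/4 .$$

The same Taylor estimate gives $\pi(d)\le\sum_i\Lambda_i|s_i|+2K^2\mu$. For either sign of $s_i$ we have $(\Lambda_i-\lambda_i)s_i\ge\Lambda_i|s_i|-\mu$, and therefore

$$(\lambda-\Lambda,u)\ge\tfrac12(\lambda,S)+\sum_i\Lambda_i|s_i|-3m\mu .$$

These three inequalities imply (2.6). □

We shall also compare the matrices $Q$ of two frames. If their centers are within $2R_j$ of each other and $\Lambda^{(1)}\le a\Lambda^{(2)}$ componentwise, then the Lipschitz continuity of the gradients gives

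$$Q^{(1)}\preceq2a^2Q^{(2)}+K^4\mu_jI. \tag{2.7}$$

## 3. The algorithm

The algorithm is recursive. A call receives a frame $\mathcal F$ and data $\theta=(c,b)$, and it *succeeds*, *fails*, or *exits* with a point. We describe the ingredients of a call of level $j<J$.

The first ingredient is a chain of problems. Let

$$\Gamma=\operatorname{diag}\big(r'^2I+M^{-6}Q,\ M^{-6}\operatorname{diag}(S)^2\big),\qquad \Sigma'=(\Sigma^{-1}+\Gamma^{-1})^{-1}.$$

Suppose that $\theta$ is Gaussian with mean $\bar\theta$ and covariance $\Sigma$, and that $o$ is $\theta$ plus independent centered Gaussian noise of covariance $\Gamma$. Given $o$, the vector $\theta$ is Gaussian with mean $\bar\theta+\Sigma'\Gamma^{-1}(o-\bar\theta)$ and covariance $\Sigma'$.

Sampling alternately from the two conditional laws gives a stationary Markov chain $o_1,\theta_1,o_2,\theta_2,\dots$, which can be generated backward as well as forward. Write $\theta_t=(c_t,b_t)$, and let $\bar\theta_t=(\bar c_t,\bar b_t)$ be the conditional mean given $o_t$.

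The second ingredient is a barrier of bounded slope. Let $\chi(s)$ equal $w'$ for $s\le0$, $w'+s^2/(4w')$ for $0\le s\le2w'$, and $s$ for $s\ge2w'$. This function is nondecreasing and 1-Lipschitz, and $\max\{s,w'\}\le\chi(s)\le s_++w'$. Let $\psi$ have derivative $-\mu'/\chi$ and equal $-\mu'\log s$ for $s\ge2w'$. Since $\log(1/w')=O(J^2\log N)$,

$$|\psi(s)-U's_-|\le N\mu'/m,\qquad s\le N. \tag{3.1}$$

The *slacks* of $x$ at time $t$ are $s_i=\bar b_{t,i}+tw'-g_i(x)$, so the constraints are relaxed by $w'$ at every step. The merit function is

$$\Phi_t(x)=f(x)-f(z)+(\bar c_t,x-z)+\sum_i\psi(s_i)-\iota\|x-z\|^2/K,$$

where $\iota=1$ if $j=J-1$ and $\iota=0$ otherwise.

A *descent* starts in the ball $\|x-z\|\le2R$ and does not increase $\Phi_t$. It ends at a point where the projected gradient of $\Phi_t$ relative to this ball has norm at most $\sqrt{\mu'}$. If that point has $\|x-z\|<R$, we also require $\nabla^2\Phi_t(x)\succeq-I/K$.

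Gradient projection steps and short negative curvature steps accomplish this in $M^{O(J)}$ operations. Indeed, the range of $\Phi_t$ and the Lipschitz constants of its gradient and Hessian are $M^{O(J)}$, and whenever a stopping test fails, one of these steps gains $M^{-O(J)}$.

The last ingredient is the exit test. Put $\eta=2NM^{-3/2}$ and

$$V(y)=f(y)-f(z)+(c,y-z)+U\sum_i\big(g_i(y)-\bar b_i-w+\eta S_i\big)_+ .$$

A point $y$ is an *exit point* if $\|y-z\|\le2R$, $\pi(y-z)\le K^4\mu$, and one of the following holds:

$$\|y-z\|\ge R\ \text{ and }\ V(y)\le\mu,\qquad\text{or}\qquad V(y)\le-N^5\mu/2. \tag{3.2}$$

Such a point is either distant and almost as good as $z$, or much better than $z$.

**ALGORITHM 3.1** (call with arguments $\mathcal F,\theta$). A call of level $J$ succeeds if $\theta-\bar\theta$ is $\Sigma$-typical, and fails otherwise. A call of level $j<J$ does the following.

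1. Draw $\tau$ uniformly from $\{1,\dots,T\}$. Set $\theta_\tau=\theta$, and generate the chain backward to $o_1$.
2. For $t=1,\dots,\tau$:
   - Fail if $\bar\theta_t-\bar\theta$ is not $\Sigma$-typical.
   - Among $z$, $x_{t-1}$, and $y_{t-1}$, as far as they are defined, choose a point with the least value of $\Phi_t$. Descend from it to $x_t$, and put $\phi_t=\Phi_t(x_t)$.
   - Call $t$ *regular* if $\|x_t-z\|<R$, $\phi_t\ge-N^5\mu$, and all slacks of $x_t$ are at least $2w'$. In that case make a call of level $j+1$ with the frame $\mathcal F_t=(x_t,\bar\theta_t+tw'e,\Sigma')$ and the data $\theta_t+tw'e$. If it exits, denote its point by $y_t$.
3. Succeed if a call was made at time $\tau$, that call succeeded, and $\theta-\bar\theta$ is $\Sigma$-typical. Otherwise exit with $x_\tau$ if this is an exit point, and fail if it is not.

We first verify that the recursion is well defined.

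**LEMMA 3.2.** *Let $s$ be the slacks of $x_t$, and let $\lambda_i=\mu'/\chi(s_i)$. Then (2.6) holds with $d=x_t-z$. If $t$ is regular, then $\mathcal F_t$ is a frame of level $j+1$, and its matrix $Q'$ satisfies*

$$Q\preceq M^3Q'+K^4\mu I. \tag{3.3}$$

*Proof.* The data $\bar\theta_t+tw'e$ are near $\mathcal F$. Since $-d$ is a feasible direction for the ball at $x_t$, we have $(\nabla\Phi_t(x_t),d)\le2R\sqrt{\mu'}$. Moreover, $\lambda_i=U'$ when $s_i<0$, and $\lambda_is_i\le\mu'$ otherwise. Thus Lemma 2.2 applies.

If $t$ is regular, then $S'=s$ and $\Lambda'=\lambda$. From (2.6),

$$S_i\le K^4MS_i',\qquad \Lambda_i\le K^4M\Lambda_i' ,$$

and (2.7) yields (3.3). These bounds and $\Sigma'\preceq\Gamma$ give the upper bounds in (2.2). For the lower bound, note that $(\Sigma'^c)^{-1}\preceq(2r^{-2}+r'^{-2})I\preceq2r'^{-2}I$.

Since $x_t$ is interior to the ball, the stopping tests give (2.3) and, when $j+1=J$, (2.4). Finally, $\|x_t\|+2R'\le\|z\|+2R$, and by (2.2) each component of the mean changes by less than 4. □

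The central property of the algorithm is that calls seldom fail.

**THEOREM 3.3.** *Let $\mathcal F$ be a frame of level $j$, and let $\theta$ be Gaussian with mean $\bar\theta$ and covariance $\Sigma$. The call with these arguments fails with probability at most $70(J-j+1)/N$.*

*Proof.* The case $j=J$ is clear, and we use downward induction. Given $\tau$, the chain in step 1 is an initial segment of the stationary chain. We may therefore run step 2 on a forward chain for $t=1,\dots,T+1$, and regard the call as the outcome at an independent uniform time $\tau\le T$, with $\theta=\theta_\tau$.

Let $\mathcal H_t$ be the history up to and including $o_t$ and $x_t$. Given $\mathcal H_t$, the vector $\theta_t$ is Gaussian with mean $\bar\theta_t$ and covariance $\Sigma'$. Hence the induction hypothesis applies to the call at time $t$.

*Estimates for the chain.* Put $\Xi=\Sigma'\Sigma^{-1}\Sigma'$. The formula for the conditional mean gives

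$$\bar\theta_{t+1}-\theta_t=-\Sigma'\Sigma^{-1}(\theta_t-\bar\theta)+\zeta_t. \tag{3.4}$$

Here $\zeta_t$ is centered Gaussian with covariance $\Sigma'-\Xi$, and is independent of everything that precedes $o_{t+1}$. Moreover,

$$\Xi=\Gamma(\Sigma+\Gamma)^{-1}\Sigma(\Sigma+\Gamma)^{-1}\Gamma\preceq\Gamma(\Sigma+\Gamma)^{-1}\Gamma .$$

Split $\Gamma^c$ into its two terms, and use that $\Sigma^c+\Gamma^c$ dominates both $r^2I/2$ and $M^{-6}Q$. It follows that $\Xi^c\preceq4r'^4r^{-2}I+2M^{-6}Q$.

Call $d\in R^n$ *short* if $\|d\|\le2R$ and $(d,Qd)\le M^2\mu^2$. The vectors $x_t-z$ are short by (2.6). The vectors $y_t-x_t$ are short by (3.3) and the definition of an exit point. For short $d$, (2.1) gives

$$(d,\Sigma'^cd)\le5\mu^2/M,\qquad (d,\Xi^cd)\le\mu'^2/N^4. \tag{3.5}$$

In particular, if $X$ is $\Sigma$-typical, then the $c$ part of $\Sigma'\Sigma^{-1}X$ has inner product at most $\mu'/N$, in absolute value, with every short vector.

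Now let

$$Z_t=\sum_{u<t}(\bar c_{u+1}-\bar c_u,\ x_u-z),$$

stopped if step 2 fails. By (3.4), the conditional mean of $\bar\theta_{u+1}-\bar\theta_u$ given $\mathcal H_u$ is $-\Sigma'\Sigma^{-1}(\bar\theta_u-\bar\theta)$. Its conditional covariance is at most $4\Sigma'$. Each term of $Z_t$ thus has conditional mean at most $\mu'/N$ and conditional variance at most $20\mu^2/M$. The maximal inequality for martingales shows that

$$Z_t\le N^5\mu+T\mu'/N\qquad\text{for all } t\le T \tag{3.6}$$

except with probability $20N^{-4}$.

Let $\mathcal T$ be the event that (3.6) holds, that all $\theta_t-\bar\theta$ and $\bar\theta_t-\bar\theta$ are $\Sigma$-typical, and that all $\theta_t-\bar\theta_t$ and $\theta_t-\bar\theta_{t+1}$ are $\Sigma'$-typical. Its probability is at least $1-1/N$.

*Distant or low iterates are exit points.* Assume $\mathcal T$, and let $s$ be the slacks of $x_t$. By (2.6),

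$$2\eta S_i\le S_i/(K^4M)\le\chi(s_i)\le(s_i)_++w'.$$

Since $|\bar b_{t,i}-\bar b_i|\le\eta S_i$, we get

$$g_i(x_t)-\bar b_i-w+\eta S_i\le2\eta S_i-s_i-w/2\le(s_i)_- .$$

For $\theta=\theta_t$, (3.1) and (3.5) then yield

$$V(x_t)\le\phi_t+N\mu'+(c_t-\bar c_t,x_t-z)+4R^2/K\le\phi_t+\mu/2 .$$

The slacks of $z$ are positive, so $\phi_t\le\Phi_t(z)\le N\mu'$. Consequently $x_t$ is an exit point whenever $\|x_t-z\|\ge R$ or $\phi_t<-N^5\mu$.

*Few steps have a large gain.* Define

$$G_t=\phi_t+(\bar c_{t+1}-\bar c_t,x_t-z)+\mu'/N-\phi_{t+1}.$$

On $\mathcal T$ we have $|\bar b_{t+1,i}-\bar b_{t,i}|\le2NM^{-3}S_i$. With $\lambda$ as in Lemma 3.2, this implies

$$\sum_i\lambda_i|\bar b_{t+1,i}-\bar b_{t,i}|\le\mu'/(2N).$$

Each of these changes is less than $\chi(s_i)/2$, so together they increase the barrier terms at $x_t$ by at most $\mu'/N$. The relaxation by $w'$ increases no barrier term, and it decreases $\psi(s_i)$ by at least $\mu'/3$ if $s_i<2w'$. Because $\phi_{t+1}\le\Phi_{t+1}(x_t)$, we conclude that $G_t\ge0$, and that $G_t\ge\mu'/3$ if some slack is below $2w'$.

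Say that $t\le T$ is *counted* if $\phi_t\ge-N^5\mu$ and $G_t\ge\mu'/3$. If $t^*$ is the last counted time, then

$$\sum_{t<t^*}G_t\le\phi_1-\phi_{t^*}+Z_{t^*}+T\mu'/N\le N\mu'+4T\mu'/N .$$

Hence on $\mathcal T$ at most $13T/N$ times are counted.

*Exits of the next level produce gains.* Suppose that the call at time $t$ exits. Then $j+1<J$, so $\iota=0$. Let $d=y_t-x_t$, and let $V'$ be the function in the exit test of that call. On $\mathcal T$, condition (2.2) for $\mathcal F_t$ gives $|\bar b_{t+1,i}-\bar b_{t,i}|\le\eta S_i'$. Using $\phi_{t+1}\le\Phi_{t+1}(y_t)$, (3.1), and then (3.4), we obtain

$$G_t\ge-V'(y_t)-(\bar c_{t+1}-c_t,d)-2N\mu'\ge-V'(y_t)-(\zeta_t^c,d)-3N\mu'. \tag{3.7}$$

Under the first alternative of (3.2), the variance of $(\zeta_t^c,d)$ is at least $r'^2R'^2/2-\mu'^2\ge N^6\mu'^2/4$. Thus $(\zeta_t^c,d)\le-N^3\mu'/4$ with conditional probability at least $1/4$. Under the second alternative, $(\zeta_t^c,d)\le0$ with conditional probability at least $1/2$.

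In either event the right side of (3.7) exceeds $\mu'$, so $t$ is counted unless $\mathcal T$ fails. The expected number of times $t\le T$ at which a call exits is therefore at most $4(13T/N+T/N)$.

*Conclusion.* If the call fails, then one of four things happens: $\mathcal T$ fails, $\tau$ is counted because of a small slack, the call at time $\tau$ exits, or that call fails. The first three have total probability at most $(1+13+56)/N$. This completes the induction. □

It remains to start the recursion so that the relaxations end at the given data.

**ALGORITHM 3.4.** Draw $\tau_0,\dots,\tau_{J-1}$ independently and uniformly from $\{1,\dots,T\}$. Draw a centered Gaussian vector $\zeta$ with covariance $\Sigma_0=\operatorname{diag}(r_0^2I,M^{-4}I)$. Set

$$\alpha=\sum_{j<J}\tau_jw_{j+1},\qquad \bar\theta^0=\theta^*-\alpha e-\zeta .$$

Call Algorithm 3.1 with $\mathcal F^0=(0,\bar\theta^0,\Sigma_0)$ and data $\theta^*-\alpha e$. This is the *main call* of level 0. The main call of level $j$ uses $\tau=\tau_j$, and the call that it makes at time $\tau_j$ is the main call of level $j+1$.

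Denote the frames of the main calls by $\mathcal F^j=(z^j,\bar\theta^j,\Sigma_j)$, with $S^j,\Lambda^j,Q^j$ defined accordingly. The data of the last main call are exactly $\theta^*$.

All data in the algorithm differ from $\theta^*$ by known amounts, so only the perturbed functions need to be evaluated. There are at most $(T+1)^J$ calls, and the total work is $M^{O(J)}=N^{O(J^2)}$. We abandon any run that exceeds this bound or meets an undefined operation.

For the analysis we use an *ideal experiment*. In it, $\bar\theta^0$ has the law specified in (A3) and is independent of $\zeta$ and the $\tau_j$, while $\theta^*$ is defined as $\bar\theta^0+\alpha e+\zeta$.

Translating a unimodal density bounded by $1/\sigma$ through a distance $a$ changes it by at most $a/\sigma$ in total variation. The two experiments therefore differ in total variation by at most

$$\mathbb E\|\alpha e+\zeta\|_1/\sigma\le\delta/4. \tag{3.8}$$

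In the ideal experiment, each main call constructs the next main frame using its data only through $o_\tau$. Induction gives the following property.

**(G)** Conditionally on all the $\tau_l$ and on the existence and values of $\mathcal F^0,\dots,\mathcal F^j$, the vector $\theta^*$ is Gaussian with covariance $\Sigma_j$.

For any frame, define

$$W=\operatorname{diag}\big(\mu I+Q,\ \operatorname{diag}(S)^2\big).$$

The next result shows that the randomness left at level $j$ is within a fixed power of $M$ of these scales. It is essential that the power does not grow with $j$.

**THEOREM 3.5.** *In the ideal experiment, given that $\|\bar\theta^0\|_\infty\le1/2$, the main call of level 0 succeeds with probability at least $1-70(J+1)/N$. If it succeeds, then for $0\le l<j\le J$,*

$$\|z^j-z^l\|\le2R_l,\qquad S^j\le K^4S^l,\qquad \Lambda^j\le K^4\Lambda^l, \tag{3.9}$$

$$\Sigma_j\succeq M^{-8}W_j. \tag{3.10}$$

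*Proof.* By (A1) and (A2), $\mathcal F^0$ is a frame. Suppose that $\zeta$ is $\Sigma_0$-typical, as it is on the event $\mathcal T$ in the preceding proof. Then $|f(y)-f(0)+(c,y)|\le N/10$ for $\|y\|\le2$. Since $N^5\mu_0=N$, the second alternative of (3.2) is impossible.

If $\|y\|\ge R_0=1$, then (A1) gives $V(y)\ge N(1/2-w_0)-N/10>\mu_0$. Thus there is no exit point, and the probability estimate in the proof of Theorem 3.3 is an estimate for success.

If the call succeeds, then so do all main calls, and the data of each deviate from its mean by a typical vector. Since $\Sigma_j\preceq\Sigma_l$ and the intervening relaxations total at most $2w_l/N$, the data $\bar\theta^j$ are near $\mathcal F^l$. Also $\|z^j-z^l\|\le\sum_{i\ge l}R_i\le2R_l$. Lemma 2.2, applied to $z^j$ and $\Lambda^j$, gives (3.9).

By (3.9) and (2.7), $Q^j\preceq2K^8Q^l+K^4\mu_lI$. Hence $W_j\preceq M^7\Gamma_l$, where $\Gamma_l$ belongs to the main call of level $l$. Likewise $W_j\preceq M^7\Sigma_0$. Therefore

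$$\Sigma_j^{-1}=\Sigma_0^{-1}+\sum_{l<j}\Gamma_l^{-1}\preceq(j+1)M^7W_j^{-1},$$

which proves (3.10). □

## 4. Nondegeneracy

We now round the last frame to an exact Kuhn–Tucker point of a nearby problem, and prove that this point is far from degenerate. Let

$$\Theta(x,\lambda,s)=\big(-\nabla f(x)-\nabla g(x)\lambda,\ g(x)+s\big).$$

**DEFINITION 4.1.** A triple $(x,\lambda,s)$ with index set $A$ is *admissible* for a frame if $s_i=0$ for $i\in A$, $\lambda_i=0$ for $i\notin A$,

$$\|x-z\|\le M\sqrt\mu,\qquad 0\le\lambda\le M\Lambda,\qquad 0\le s\le MS,$$

and $(u,H(x,\lambda)u)\ge\|u\|^2/M$ whenever $\nabla g_A(x)^Tu=0$.

Assume that Algorithm 3.4 succeeds. Since $\theta^*-\bar\theta^J$ is $\Sigma_J$-typical, (2.2) shows that a least squares computation produces a decomposition

$$c^*-\bar c^J=u+\sum_ia_i\Lambda_i^J\nabla g_i(z^J),\qquad \|u\|\le2Nr_J,\quad \|a\|\le NM^{-3/2}.$$

The *output* consists of

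$$x=z^J,\qquad A=\{i:S_i^J\le\mu_J^{1/3}\}, \tag{4.1}$$

together with $\lambda_i=(1-a_i)\Lambda_i^J$ on $A$ and $s_i=b_i^*-g_i(x)$ off $A$. The other components of $\lambda$ and $s$ are zero.

**LEMMA 4.2.** *The output is admissible for each $\mathcal F^j$ with $j<J$, and $\|\Theta(x,\lambda,s)-\theta^*\|\le\mu_J^{1/4}$.*

*Proof.* We have $0\le\lambda\le2\Lambda^J$ and $0\le s\le2S^J$, so (3.9) gives the three bounds in Definition 4.1.

For $i\notin A$ we have $\Lambda_i^J\le\mu_J^{2/3}$. On the null space of $\nabla g_A(x)^T$, the term $Q/\mu$ in (2.4) thus contributes at most $mL^2\mu_J^{1/3}$. Replacing $\Lambda^J$ by $\lambda$ changes $H$ by at most $mL(KNM^{-3/2}+\mu_J^{2/3})$. The lower bound $1/K$ is therefore reduced by less than half, and remains above $1/M$.

The residual in $c$ is at most $\sqrt{\mu_{J-1}}+2Nr_J+2mL\mu_J^{2/3}$, and the residual in $b$ is at most $2\sqrt m\,\mu_J^{1/3}$. Their sum is less than $\mu_J^{1/4}$. □

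Set $\varepsilon=M^{-600}$. We measure the degeneracy of an admissible triple, relative to a frame, in two ways. The set

$$D=\{i:\ s_i\le\varepsilon S_i\ \text{ and }\ \lambda_i\le\varepsilon\Lambda_i\}$$

records near failures of strict complementarity.

For linear dependence, let $B(x)$ be the matrix with columns $B_i(x)=\Lambda_i\nabla g_i(x)/\sqrt\mu$, $i\in A$. Let $\nu(a)$ be the largest dimension of a subspace of $R^A$ on which $\|B(x)u\|\le a\|u\|$. This is the number of singular values of $B(x)$, among $|A|$ in all, that do not exceed $a$.

The dimension $n$ does not appear in the exponent of the following estimate.

**LEMMA 4.3.** *Fix a frame with $\mu\le\varepsilon$, a set $A$, and integers $1\le k\le q$. Let $\theta$ be Gaussian with any mean and with covariance at least $M^{-8}W$. The probability that there is an admissible triple with index set $A$ such that*

$$\|\Theta(x,\lambda,s)-\theta\|\le\mu^5,\qquad \nu(M^{20})\le q,\qquad \max\{|D|,\nu(\varepsilon)\}\ge k \tag{4.2}$$

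*is at most $M^{130q}\varepsilon^k+2^{m+1}e^{-M}$.*

*Proof.* We split the last condition into cases. For each set $E$ of $k$ indices there is the case $E\subset D$. The remaining case is $\nu(\varepsilon)\ge k$, and there we put $E=\emptyset$. Fix a case.

The bound on the covariance allows us to write

$$c=c^0+\sqrt\mu\,(\gamma+B(z)v),\qquad b_i=b_i^0+S_i\beta_i .$$

Here $v$ is supported on $E\cap A$, and $(\gamma,v,\beta)$ is centered Gaussian with covariance $M^{-8}I$, independent of $(c^0,b^0)$. Condition on $(c^0,b^0)$. Except with probability $e^{-M}$, the norm of $(\gamma,v,\beta)$ is at most 1.

By a *solution* we mean a value of $(\gamma,v,\beta)$ of norm at most 1, together with an admissible triple that satisfies (4.2) in the case under consideration. Put

$$\xi=(x-z)/\sqrt\mu,\qquad \ell=(\lambda_i/\Lambda_i)_{i\in A},\qquad y=\ell+v,\qquad \rho=\mu^2 .$$

For admissible triples, $\|\xi\|\le M$ and $\|H\|\le M^2$. As functions of $\xi$, the matrix $B$ has Lipschitz constant at most $M$, and $g_i/S_i$ has gradient $B_i$.

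Choose any solution as a reference, and denote its matrix $B(x)$ by $B^*$. Let $\Delta$ denote the difference between two other solutions. Subtracting their approximate equations $\Theta\approx\theta$, and using $S_i\ge\mu/K$, gives

$$\|\bar H\Delta\xi+\hat B\Delta\ell+B(z)\Delta v+\Delta\gamma\|\le M\rho^2,\qquad \|\bar B^T\Delta\xi-\Delta\beta_A\|\le M\rho^2. \tag{4.3}$$

Here $\hat B$ is the value of $B$ at one solution. The matrices $\bar H$ and $\bar B$ are averages of $H(\cdot,\lambda)$ and $B$ over the segment joining the two points $x$, where $\lambda$ belongs to the other solution.

Each of $\hat B$, $\bar B$, and $B(z)$ is within $2M^2$ of $B^*$. Both $\|\Delta\ell\|$ and $\|\Delta v\|$ are at most $\|\Delta y\|+\|\Delta\ell_{E\cap A}\|$. Consequently

$$\|\bar H\Delta\xi+B^*\Delta y+\Delta\gamma\|\le M^5\big(\|\Delta y\|+\|\Delta\ell_{E\cap A}\|+\rho^2\big), \tag{4.4}$$

$$\|B^{*T}\Delta\xi-\Delta\beta_A\|\le M^5\big(\|\Delta\xi\|+\rho^2\big). \tag{4.5}$$

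Decompose $R^A=Y_0\oplus Y_1$, where $Y_0$ is spanned by the right singular vectors of $B^*$ with singular values at most $M^{20}$, and $Y_1$ by the others. Then $R^n$ is the orthogonal sum of

$$X_0=B^*Y_0,\qquad X_1=B^*Y_1,\qquad X_2=\ker B^{*T}.$$

The spaces $X_0$ and $Y_0$ have dimension at most $q$. Subscripts $0,1,2$ will denote the corresponding components of $\xi$, $\gamma$, $y$, and $\beta_A$.

*Step 1: cells on which the Hessian is nearly constant.* The $X_1$ component of (4.4) gives $M^{20}\|\Delta y_1\|\le M^8$ for any two solutions. Thus all the vectors $\ell=y-v$ lie within $M^{-12}$ of an affine space of dimension at most $q+k\le2q$. They also satisfy $\|\ell\|\le M^2$.

We can therefore divide the solutions into at most $M^{16q}$ cells, in each of which $\ell$ varies by at most $M^{-5}$. Fix a cell, and from now on choose the reference solution inside it. For two solutions in the cell, $\bar H$ is within $M^{-2}$ of the Hessian of the reference solution. Hence

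$$(u,\bar Hu)\ge\|u\|^2/(2M),\qquad u\in X_2. \tag{4.6}$$

*Step 2: reduction to few variables.* Condition further on $(\gamma_1,\gamma_2,\beta_1)$, and consider only the solutions in the cell that have these values. For two of them put

$$\Omega=\|\Delta\xi\|+\|\Delta y\|,\qquad \omega=\|\Delta\xi_0\|+\|\Delta y_0\|+\|\Delta\ell_{E\cap A}\|+\rho^2 .$$

The $X_1$ component of (4.4) and the $Y_1$ component of (4.5) show that

$$\|\Delta\xi_1\|+\|\Delta y_1\|\le2M^{-15}(\Omega+\omega).$$

The inner product of the vector in (4.4) with $\Delta\xi_2$, combined with (4.6), shows that

$$\|\Delta\xi_2\|\le2M^6\big(\|\Delta\xi_1\|+\|\Delta y_1\|+\omega\big).$$

These two inequalities imply $\Omega\le M^7\omega$. The $X_0$ component of (4.4) and the $Y_0$ component of (4.5) now give

$$\|\Delta\gamma_0\|+\|\Delta\beta_0\|+\|\Delta v\|\le M^{28}\omega. \tag{4.7}$$

*Step 3: a volume estimate.* Let $d_0=\dim X_0+\dim Y_0\le2q$ and $k_0=|E\cap A|$. The components of $\ell_{E\cap A}$ lie in $[0,\varepsilon]$. Thus the range of $(\xi_0,y_0,\ell_{E\cap A})$ is covered by at most

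$$(M^3/\rho)^{d_0}(2\varepsilon/\rho)^{k_0}$$

cubes of side $\rho$. Within one cube, $\omega\le M\rho$ and $\|\Delta\xi\|\le M^8\rho$. By (4.7), the corresponding vectors $(\gamma_0,\beta_0,v)$ lie in a box of dimension $d_0+k_0$ with sides $M^{30}\rho$.

Suppose that we are in a case $E\subset D$. For $i\in E\setminus A$ we have $0\le s_i/S_i\le\varepsilon$ and $\|B_i\|\le M/\sqrt\mu$. Within one cube, therefore, $|\Delta\beta_i|\le M^9\rho/\sqrt\mu+\varepsilon+M\rho^2\le3\varepsilon$.

Suppose instead that $\nu(\varepsilon)\ge k$. Choose a solution in the cube, and a $k$-dimensional subspace on which its matrix $B(x)$ has norm at most $\varepsilon$. For each unit vector $u$ in that subspace, comparison with this solution in (4.3) gives

$$|(u,\Delta\beta_A)|\le\varepsilon\|\Delta\xi\|+M\|\Delta\xi\|^2+M\rho^2\le M^9\varepsilon\rho .$$

Moreover, $M^{20}\|u_1\|\le\|B^*u\|\le3M^2$, so $\|u_0\|\ge1/2$. Since $\Delta\beta_1=0$, we may orient the box so that $k$ of its sides have length $M^{30}\varepsilon\rho$.

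The vector $(\gamma_0,\beta_0,v,\beta_{E\setminus A})$ is independent of the variables on which we have conditioned, and its density is at most $M^4$ per coordinate. Multiply this density by the volume of a box and by the number of cubes. In either case the powers of $\rho$ cancel, and the probability for one cell is at most $M^{74q+35k}\varepsilon^k$.

Summing over the $M^{16q}$ cells and the at most $\min\{m^k,2^m\}+1$ cases proves the lemma. □

We apply this estimate at every 2500th level. Let $D_j$ and $\nu_j$ denote the two measures of degeneracy of the output relative to $\mathcal F^j$, and put $j_*=2500\,\bar h$.

**THEOREM 4.4.** *In the ideal experiment, given that $\|\bar\theta^0\|_\infty\le1/2$, the probability that Algorithm 3.4 succeeds and that $D_{j_*}\ne\emptyset$ or $\nu_{j_*}(\varepsilon)>0$ is at most $\bar h/N$.*

*Proof.* For $0\le h\le\bar h$, consider the statement

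$$\max\{|D_j|,\nu_j(\varepsilon)\}<2^{\bar h-h},\qquad j=2500h. \tag{4.8}$$

It holds for $h=0$ because $2^{\bar h}>m$. For $h=\bar h$ it is the desired conclusion. Suppose that the algorithm succeeds and that (4.8) holds for $h-1$. Put $j=2500h$, $l=j-2500$, and $k=2^{\bar h-h}$.

We first show that the frames up to level $j$ almost determine $A$. Define

$$A_j=\{i:\Lambda_i^j>\varepsilon\Lambda_i^l/M\}.$$

Let $i\notin D_l$. If $i\in A$, then $M\Lambda_i^j\ge\lambda_i>\varepsilon\Lambda_i^l$, so $i\in A_j$. If $i\notin A$, then $MS_i^j\ge s_i>\varepsilon S_i^l$. This gives $\Lambda_i^j<M^{-2499}\Lambda_i^l/\varepsilon$, so $i\notin A_j$. Thus $A$ and $A_j$ differ in fewer than $2k$ indices.

Next, the matrices $B(x)$ of the two levels satisfy $B^j=B^lF$, where $F$ is diagonal with entries $M^{1250}\Lambda_i^j/\Lambda_i^l$. On $A\setminus D_l$ these entries exceed $M^{649}$. If $u$ is supported on $A\setminus D_l$ and $\|B^ju\|\le M^{20}\|u\|$, then $\|B^lFu\|\le\varepsilon\|Fu\|$. Hence

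$$\nu_j(M^{20})\le|D_l|+\nu_l(\varepsilon)<4k .$$

Finally, $\mu_j\le\varepsilon$, and $J=200j_*$ implies $\mu_J^{1/4}\le\mu_j^5$. So if (4.8) fails for $h$, the event of Lemma 4.3 occurs with $\theta=\theta^*$ and $q=4k$, for one of at most $\min\{(m+1)^{2k},2^m\}$ index sets.

This list of sets, and whether (3.10) holds at level $j$, are determined by $\mathcal F^0,\dots,\mathcal F^j$. We may therefore use (G), without conditioning on success. The probability that (4.8) first fails at $h$ in a successful run is at most

$$(m+1)^{2k}M^{520k}M^{-600k}+2^{2m+1}e^{-M}\le1/N .$$

Summation over $h$ completes the proof. □

## 5. Identification

Let $A(x)$ be the set of constraints of (1.1), with $\theta=\theta^*$, that are active at $x$.

**DEFINITION 5.1.** A Kuhn–Tucker pair $(x^*,\lambda^*)$ with $A=A(x^*)$ is *$\kappa$-nondegenerate* if the following quantities are all at least $\kappa$:

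- the multipliers $\lambda_i^*$ for $i\in A$;
- the slacks $b_i^*-g_i(x^*)$ for $i\notin A$;
- $\|\nabla g_A(x^*)u\|$ for unit vectors $u\in R^A$;
- $(u,H(x^*,\lambda^*)u)$ for unit vectors $u$ with $\nabla g_A(x^*)^Tu=0$.

For $\kappa>0$ the second order sufficient conditions hold, so $x^*$ is a strict local minimizer. We can now prove the main result.

**THEOREM 5.2.** *Assume* (A1)–(A3)*, and let $0<\delta<1$. Let $\mathcal N$ be given by* (1.2) *with a sufficiently large absolute constant $C$, and let $\kappa=\mu_{j_*}^4$. Then $\kappa\ge1/\mathcal N$, and Algorithm 3.4 uses at most $\mathcal N$ operations. With probability at least*

$$1-\delta-\Pr\{\|\theta^*\|_\infty>1/2\}$$

*over the data and the choices of the algorithm, it returns $x$, $\lambda$, and $A$ with the following properties.*

(i) *Problem* (1.1) *with $\theta=\theta^*$ has a $\kappa$-nondegenerate Kuhn–Tucker pair $(x^*,\lambda^*)$ with $A(x^*)=A$.*

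(ii) *Newton's method for the equations*

$$\nabla f(x)+c^*+\nabla g_A(x)\lambda_A=0,\qquad g_A(x)=b_A^*, \tag{5.1}$$

*started at $(x,\lambda_A)$, converges quadratically to $(x^*,\lambda_A^*)$.*

*Proof.* Both the work and $1/\kappa$ are $M^{O(J)}$, which is of the form (1.2). By (3.8) and Theorems 3.5 and 4.4, with the stated probability the algorithm succeeds, Lemma 4.2 applies, $D_{j_*}=\emptyset$, and $\nu_{j_*}(\varepsilon)=0$.

Write $\mu=\mu_{j_*}$. Since $\mu/N\le\Lambda_i\le K$ and $S_i\ge\mu/K$ in the frame of this level,

$$\lambda_i\ge\mu^3\ \ (i\in A),\qquad s_i\ge\mu^3\ \ (i\notin A),\qquad \|\nabla g_A(x)u\|\ge\mu^3\|u\|. \tag{5.2}$$

Write (5.1) as $\Psi=0$. At the output, $\|\Psi\|\le\mu_J^{1/4}\le\mu^{40}$.

A linear system with the matrix $\Psi'$ can be solved first for the component of the step in the range of $\nabla g_A$, then for the component in the null space of $\nabla g_A^T$, and then for the multipliers. By (5.2), admissibility, and $\|H\|\le M^2$, this gives $\|(\Psi')^{-1}\|\le M^8\mu^{-6}\le\mu^{-7}$. Near the output, $\Psi'$ has Lipschitz constant at most $\mu^{-1}$.

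We use the Kantorovich theorem (Ortega and Rheinboldt [1970, §12.6]) in the following form. If $\|\Psi\|\le a_0$ and $\|(\Psi')^{-1}\|\le a_1$ at a point, if $\Psi'$ has Lipschitz constant $a_2$ within distance $2a_0a_1$ of it, and if $a_0a_1^2a_2<1/2$, then Newton's method from that point converges quadratically to a zero within that distance.

Here $a_0a_1^2a_2\le\mu^{25}$, so we obtain a zero $(x^*,\lambda_A^*)$ within $2\mu^{33}$ of the output. The bounds (5.2) persist at this zero up to a factor of 2. The orthogonal projection onto the null space of $\nabla g_A^T$ changes by at most $\mu^{29}$, so the curvature on that space remains at least $1/(2M)$.

Set $\lambda_i^*=0$ for $i\notin A$. Then $x^*$ is feasible, $A(x^*)=A$, and the pair is $\kappa$-nondegenerate. □

For a quadratic program the equations (5.1) are linear, and one Newton step solves them.

**COROLLARY 5.3.** *Assume* (A1)–(A3)*, with $f$ quadratic, possibly indefinite, and the $g_i$ affine. With the probability stated in Theorem 5.2, an exact strict local minimizer of the perturbed problem is computed in $O(\mathcal N)$ operations.*

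Neither the Hessian nor the constraint matrix is perturbed in this corollary, and the bound involves no condition number of either matrix.

We close by returning to the criterion of Burke and Moré [1988]. At a feasible point with linearly independent active gradients, the norm of the projected gradient is

$$\min\Big\{\Big\|\nabla f(x)+c^*+\sum_{i\in A(x)}\lambda_i\nabla g_i(x)\Big\|:\ \lambda\ge0\Big\}. \tag{5.3}$$

At the minimizer found above, their limiting condition can be replaced by an explicit threshold.

**COROLLARY 5.4.** *On the event of Theorem 5.2, let $x$ be feasible with $\|x-x^*\|\le\kappa^4$. If* (5.3) *is at most $\kappa^3$, then $A(x)=A(x^*)$.*

*Proof.* The bound on the slacks gives $A(x)\subset A(x^*)$. Let $\lambda$ attain (5.3), and extend it by zeros. Since

$$\|\nabla f(x)+c^*+\nabla g(x)\lambda^*\|\le M^3\kappa^4\le\kappa^3,$$

we have $\|\nabla g(x)(\lambda-\lambda^*)\|\le2\kappa^3$. The least singular value of $\nabla g_{A(x^*)}(x)$ is at least $\kappa/2$, so $\|\lambda-\lambda^*\|\le4\kappa^2<\kappa$. Hence $\lambda_i>0$ for every $i\in A(x^*)$, and all these constraints are active at $x$. □
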